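# Optimal Dimension-Free Gradient Counts for Smooth Convex Semi-Infinite Optimization, Using Gradients at Maximizers Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for semi-infinite optimization save work by differentiating the constraint only where it peaks and by remembering gradients found at rejected trial points. We determine how much can be saved when the problem is convex, the domain is bounded, and the gradient is Lipschitz continuous in the design variable. Suppose the gradient has Hölder smoothness $s$ in a parameter ranging over an $m$-dimensional cube. Then the number of gradients needed for accuracy $\epsilon$, uniformly in the number of variables, is of exact order

$$\epsilon^{-\max\{2m/(m+2s),\ (2m+2s)/(m+4s)\}}.$$

A deterministic algorithm attains this order with one maximization over the parameter and at most one gradient per iteration. The matching lower bound covers randomized algorithms that may differentiate at any parameter value and may use any dimension-independent number of function values on the domain. For the maximum of $N$ smooth convex functions, the same algorithm needs $N+\sqrt{N/\epsilon}$ gradients up to logarithmic factors, which is optimal up to such factors. Evaluating all gradients at each step of an accelerated method costs $N/\sqrt\epsilon$. With one more logarithmic factor, the algorithm needs no regularity constants. Arithmetic work is not counted.

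**Key words.** Semi-infinite optimization, minimax problems, oracle complexity, bundle methods, volumetric barrier

## 1. Introduction

A specification imposed on a whole band of frequencies, or at all instants of a time interval, leads to a problem of the form

$$(P)\qquad \text{minimize } f(x)\ \text{ s.t. }\ x\in X,\quad \phi(x,\omega)\le 0\ \ \forall\,\omega\in\Omega,$$

with $X\subset\mathbb R^n$. Its essential difficulty is already present in the minimax problem

$$(M)\qquad \text{minimize } \psi(x)=\max_{\omega\in\Omega}\phi(x,\omega)\ \text{ s.t. }\ x\in X.$$

We work with $M$ and return to $P$ in Section 5.

When sensitivities are expensive, one wants to compute $\nabla_x\phi(x,\omega)$ for as few pairs $(x,\omega)$ as possible. Polak and Mayne [2] used all nearly active points of a mesh. Gonzaga, Polak and Trahan [3] kept only the local maximizers among them. Panier and Tits [1] showed that this economy can destroy convergence, and they restored convergence by remembering gradients from past iterates and rejected trial points; see also [4]. These papers leave two questions open. How many gradients are really necessary? Is anything lost by taking them at maximizers only?

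For convex problems, two classical bounds do not depend on $n$. Treating $\psi$ as an arbitrary Lipschitz function costs $O(\epsilon^{-2})$ gradients [6]. Replacing $\Omega$ by $N$ points and applying Nesterov's minimax scheme [7, Section 2.3] costs $O(N\epsilon^{-1/2})$. Royset and Pee [5] study the balance between discretization and optimization errors, and Yao, Lin and Yang [13] treat constraints that are concave in $\omega$.

For finite maxima, Carmon, Jambulapati, Jin and Sidford [8,9] count values and gradients together. In the smooth case they obtain a randomized bound of $N\epsilon^{-1/3}+\epsilon^{-2}$, up to logarithms. Methods that exploit unknown smooth pieces through a subgradient oracle are given in [10,11,12]. We know of no earlier deterministic method for which the factor multiplying $\epsilon^{-1/2}$ is sublinear in $N$, and of no determination of the optimal gradient count for the semi-infinite classes considered here.

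In this paper both questions are answered for bounded convex $X$ and for $\phi(\cdot,\omega)$ convex with Lipschitz gradient. Optimality is always meant among bounds that do not depend on $n$.

1. If $\Omega=[0,1]^m$ and $\nabla_x\phi$ has smoothness $s$ in $\omega$, the optimal count has the order given in the abstract (Theorem 5.2). On an interval, it is $\epsilon^{-4/5}$ for $s=1$ and $\epsilon^{-2/3}$ for $s=2$. The accelerated scheme on a mesh of $\epsilon^{-1/s}$ points uses $\epsilon^{-3/2}$ and $\epsilon^{-1}$ gradients, respectively.
2. If $\Omega$ has $N$ points, the optimal count is $\min\{\epsilon^{-2},N+\sqrt{N/\epsilon}\}$ up to logarithms. If $\Omega$ is an interval and the gradient is uniformly analytic in $\omega$, then $O(\epsilon^{-1/2}\log(1/\epsilon))$ gradients suffice (Theorem 5.3).
3. All these upper bounds are attained by a deterministic algorithm that differentiates only at one global maximizer of each rejected trial point.

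The main observation concerns a rejected step from a point $c$. Either the gradient found at the trial point is close to one of the vectors $\nabla_x\phi(c,\omega)$, or the cut it defines is correspondingly deep. The vectors $\nabla_x\phi(c,\omega)$ lie close to a subspace of small dimension. They need not be computed, because a suitable cutting-plane method benefits from such a subspace without knowing it.

Several tools are borrowed. The outer loop is that of level methods [14,15]. Absorbing a gradient difference into a linearization error, by pulling the trial point toward a fixed reference point, is the device of Allen-Zhu's randomized method for finite sums [16]. Our potential combines Vaidya's volumetric barrier [17] with logarithmic and quadratic terms, in the spirit of [18,19]. Log-determinant bounds of the kind we use are familiar in online learning [20,21], and Gladin [22] gives another cutting-plane method that adapts to a subspace discovered along the way. The hard instances are built from smoothed Nemirovski functions in random directions, as in [6,8,23,24].

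Section 2 contains the assumptions and the hard instances. A class of algorithms is described in Section 3 and analyzed in Section 4. Section 5 gives two ways of choosing the parameters and proves the complexity theorems. Section 6 discusses their scope.

## 2. Preliminaries

Norms are Euclidean, logarithms are natural, and $\nabla\phi$ stands for $\nabla_x\phi$. The constants $L,G,R$ are positive. The following assumption is in force throughout.

**Assumption 1.** $X$ is a nonempty closed convex subset of $\{x\in\mathbb R^n:\|x\|\le R\}$, $\Omega$ is a compact metric space, and $\phi:\mathbb R^n\times\Omega\to\mathbb R$ is continuous. Each $\phi(\cdot,\omega)$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, and $\|\nabla\phi\|\le G$ on $X\times\Omega$.

A standard consequence [7, Theorem 2.1.5] is

$$\|\nabla\phi(c,\omega)-\nabla\phi(y,\omega)\|^2\le 2L\big(\phi(c,\omega)-\phi(y,\omega)-\langle\nabla\phi(y,\omega),c-y\rangle\big).\tag{2.1}$$

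Let $\psi^*=\min_X\psi$. An *$\epsilon$-solution* is a point $x\in X$ with $\psi(x)\le\psi^*+\epsilon$. We write

$$A=GR/\epsilon,\qquad B=LR^2/\epsilon.$$

The next assumption is used only where it is mentioned.

**Assumption 2.** $\Omega=[0,1]^m$, $s>0$ and $r=\lceil s\rceil-1$. For each $x\in X$, the map $\omega\mapsto\nabla\phi(x,\omega)$ has continuous partial derivatives up to order $r$, all of norm at most $G$. Those of order $r$ are Hölder continuous with exponent $s-r$ and constant $G$.

Under this assumption we set $\theta=m/(m+2s)\in(0,1)$.

Regularity in $\omega$ enters the upper bounds only through the function

$$\Gamma(\beta)=\sup\ \log\det\Big(I+\frac\beta l\sum_{i=1}^l\nabla\phi(x,\omega_i)\nabla\phi(x,\omega_i)^{\mathsf T}\Big),\qquad\beta\ge0.$$

The supremum is over $x\in X$, $l\ge1$ and $\omega_1,\dots,\omega_l\in\Omega$, repetitions allowed. All gradients in the sum are taken at the same $x$. The function $\Gamma$ is nondecreasing, and concavity of the logarithm gives

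$$\Gamma(\tau\beta)\le(1+\tau)\Gamma(\beta)\qquad\forall\,\tau\ge0.\tag{2.2}$$

**Proposition 2.1.**

(i) If $\Omega$ has $N$ points, then $\Gamma(\beta)\le N\log(1+\beta G^2)$.

(ii) Under Assumption 2, $\Gamma(\beta)\le C(\beta G^2)^\theta$, where $C$ depends only on $m$ and $s$.

(iii) Let $\Omega=[0,1]$. Suppose that, for each $x\in X$, $\nabla\phi(x,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\Omega$, with norm at most $G$. Then $\Gamma(\beta)\le C\log^2(2+\beta G^2)$, where $C$ depends only on the neighborhood.

*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $l^{-1}\sum_i\nabla\phi(x,\omega_i)\nabla\phi(x,\omega_i)^{\mathsf T}$. They are at most $G^2$. In case (i) at most $N$ of them are nonzero, which proves the claim.

Suppose all the vectors $\nabla\phi(x,\omega)$, $\omega\in\Omega$, lie within distance $w_q$ of a subspace of dimension at most $q$. The variational characterization of eigenvalues then gives

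$$\sum_{i>q}\nu_i\le w_q^2.$$

In case (ii), divide $\Omega$ into $K^m$ equal cubes and take a Taylor polynomial of degree $r$ on each. The error is $O(GK^{-s})$, and the coefficients span a space of dimension $O(K^m)$. Together with $w_0=G$, this gives $w_q=O(G(q+1)^{-s/m})$ for all $q\ge0$. Taking $q=\lfloor i/2\rfloor$ yields $\nu_i\le 2w_q^2/i\le C'G^2i^{-1/\theta}$. Hence

$$\sum_i\log(1+\beta\nu_i)\le\int_0^\infty\log(1+C'\beta G^2t^{-1/\theta})\,dt=(C'\beta G^2)^\theta\int_0^\infty\log(1+t^{-1/\theta})\,dt.$$

The last integral is finite because $\theta<1$.

In case (iii), use Taylor polynomials of increasing degree on a fixed, sufficiently fine partition. Cauchy's estimates give $w_q\le C'Ge^{-c'q}$ with $c'>0$. Since $\nu_{q+1}\le w_q^2$, only $O(\log(2+\beta G^2))$ of the bounds on $\beta\nu_i$ exceed 1, and the remaining ones have bounded sum. The claim follows. □

We now specify what is counted. An algorithm knows $X$ and may make two kinds of requests.

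- A *value request* at $x\in X$ returns the entire function $\phi(x,\cdot)$.
- A *gradient request* at $(x,\omega)\in X\times\Omega$ returns $\nabla\phi(x,\omega)$.

A *$(T,Q)$-algorithm* is an adaptive, possibly randomized algorithm that makes at most $T$ gradient requests and at most $Q$ requests in all, and returns a point of $X$.

For a class of problems with given constants, let $\mathcal T(\epsilon)$ be the least $T$ with the following property. There is a finite $Q$ such that, for every $n$ and $X$, some $(T,Q)$-algorithm finds an $\epsilon$-solution of each problem in the class with probability at least $2/3$. Thus values are free, provided their number does not grow with $n$. Without such a proviso, finite differences could replace gradients.

The lower bounds come from the following family.

**Problem 1.** Let $X$ be the ball of radius $R$, let $k,p\ge1$ be integers, and set

$$\alpha=6\epsilon\sqrt{kp}/R,\qquad\delta=3\alpha^2/L.$$

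For $w\in\mathbb R^p$ let

$$S(w)=\max\Big\{\langle\pi,w\rangle+\frac\delta4(1-\|\pi\|^2)\ :\ \pi\ge0,\ \sum_j\pi_j=1\Big\}.$$

Let $V$ be a matrix with columns $v_{ij}\in\mathbb R^n$, $1\le i\le k$, $1\le j\le p$. Let $b_1,\dots,b_k:\Omega\to[0,1]$ be continuous functions, each attaining the value 1, with at most one of them nonzero at any point. Define

$$F_i(x)=2\alpha R+S\big((\alpha\langle v_{ij},x\rangle-(j-1)\delta)_{j=1}^p\big),\qquad\phi(x,\omega)=\sum_{i=1}^kb_i(\omega)F_i(x).$$

□

The function $S$ is convex. Its gradient is the unique maximizer $\pi(w)$, and this gradient is $(2/\delta)$-Lipschitz. Moreover,

$$\max_jw_j\le S(w)\le\max_jw_j+(p-1)\delta/4.\tag{2.3}$$

If $\pi_j(w)>0$, optimality gives $w_j-\delta\pi_j/2\ge w_{j'}-\delta\pi_{j'}/2$ for every $j'$. Therefore

$$\pi_j(w)=0\quad\text{whenever }w_{j'}-w_j>\delta/2\text{ for some }j'.\tag{2.4}$$

Call $V$ *regular* if $\|V^{\mathsf T}V-I\|\le1/2$ in the operator norm. In that case each $F_i$ is convex, is nonnegative on $X$, and has an $L$-Lipschitz gradient of norm at most $2\alpha$. In particular, $\psi=\max_iF_i$ on $X$.

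**Proposition 2.2.** Suppose that $kp(p-1)\le B/135$ and $T<kp$, and let $Q$ be given. For all sufficiently large $n$ and every $(T,Q)$-algorithm, there is a regular $V$ for which the algorithm fails to find an $\epsilon$-solution of Problem 1 with probability greater than $1/2$.

*Proof.* Draw the columns of $V$ independently from the normal distribution with mean zero and covariance $I/n$. The squared Frobenius norm of $V^{\mathsf T}V-I$ has expectation $kp(kp+1)/n$. Hence $V$ is regular with probability tending to 1 as $n\to\infty$.

Fix the random choices of the algorithm and consider the following modified experiment. Counters $r_1,\dots,r_k$ start at zero. A request at $x$ is answered as if, in each $F_i$, the weights $\pi_j$ with $j>r_i+1$ were constrained to vanish. At every request the vector $V^{\mathsf T}x$ is *disclosed*. At a gradient request with $b_i(\omega)>0$ and $r_i<p$, the column $v_{i,r_i+1}$ is disclosed as well, and $r_i$ is then increased by one. Every answer is a function of the data disclosed so far.

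We may assume that exactly $Q$ requests are made, at points $x^1,\dots,x^Q$. Let $x^{Q+1}$ be the output. Let $e^1,\dots,e^{Q+1}$ be the Gram–Schmidt vectors of these points, with $e^l=0$ if $x^l$ is in the span of its predecessors.

Each disclosure consists of linear measurements of $V$, chosen as a function of earlier disclosures. Condition on the data disclosed before $x^l$ is submitted. By induction on $l$, the components of the undisclosed columns orthogonal to $x^1,\dots,x^{l-1}$ are still independent centered normal vectors, with covariance $I/n$ on that subspace. Since $e^l$ is determined by these data, the variable

$$Y_{ij}=\sum_{l=1}^{Q+1}\langle v_{ij},e^l\rangle^2\,\mathbf 1\{v_{ij}\text{ is undisclosed when }x^l\text{ is submitted}\}$$

has expectation at most $(Q+1)/n$. If $v_{ij}$ is undisclosed when $x^l$ is submitted, then $\langle v_{ij},x^l\rangle^2\le R^2Y_{ij}$.

By Markov's inequality, the following event has probability greater than $1/2$ once $n$ exceeds a threshold independent of the algorithm: $V$ is regular, and

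$$\alpha|\langle v_{ij},x^l\rangle|\le\min\{\delta/8,\epsilon\}\quad\text{whenever }v_{ij}\text{ is undisclosed when }x^l\text{ is submitted}.\tag{2.5}$$

Assume this event occurs. At any request, and for $j>r_i+1$, the arguments of $S$ in $F_i$ satisfy $w_{r_i+1}-w_j\ge3\delta/4$. By (2.4), the modified answers are the true answers. The modified experiment therefore coincides with the true run.

Since $T<kp$, some column is never disclosed. Relations (2.3) and (2.5) give

$$\psi(x^{Q+1})\ge2\alpha R-\epsilon-(p-1)\delta.$$

Let $\mathbf e$ be the vector of $kp$ ones. The point $\hat x=-RV(V^{\mathsf T}V)^{-1}\mathbf e/\sqrt{2kp}$ belongs to $X$ and satisfies $\alpha\langle v_{ij},\hat x\rangle=-3\sqrt2\,\epsilon$ for all $i,j$. Thus

$$\psi^*\le2\alpha R-4\epsilon+(p-1)\delta/4.$$

Finally, $\frac54(p-1)\delta=135\,\epsilon\,kp(p-1)/B\le\epsilon$, so the output has error at least $2\epsilon$. Averaging over the random choices of the algorithm and applying Fubini's theorem yields the required $V$. □

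## 3. A Class of Algorithms

The outer loop maintains a point $x_k\in X$ and numbers $u_k,\Delta_k$ such that

$$u_k-\Delta_k\le\psi^*\le\psi(x_k)\le u_k.\tag{3.1}$$

Each outer iteration consists of one or more *trials*. A trial is specified by integers $T\ge J\ge2$. It uses the stepsize $1/J$ and is abandoned after $T$ rejected steps.

Within a trial, search directions point toward a center computed from the remembered gradients. Let $\mu=T/(30R^2)$. Given points $z_j$ and vectors $a_j$, $0\le j<t$, define

$$\sigma_j(x)=1+\langle a_j,z_j-x\rangle,\qquad H_t(x)=\mu I+\sum_{j<t}\frac{a_ja_j^{\mathsf T}}{\sigma_j(x)^2},$$

$$\Phi_t(x)=\frac\mu2\|x\|^2-\sum_{j<t}\log\sigma_j(x)+20\log\det\big(H_t(x)/\mu\big).$$

The center $z_t$ is the minimizer of $\Phi_t$ over

$$D_t=\{x\in X:\sigma_j(x)>0\ \ \forall\,j<t\}.$$

Computing it is a convex problem (Lemma 4.2) that requires no evaluation of $\phi$.

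**Algorithm A.**

*Data.* $\epsilon>0$; $x_0\in X$; for each outer iteration, a *schedule*, that is, a sequence of pairs $(J,T)$.

*Step 0. Initialization.* Find a maximizer $\omega$ of $\phi(x_0,\cdot)$. Set $u_0=\psi(x_0)$, $\Delta_0=2R\|\nabla\phi(x_0,\omega)\|$ and $k=0$.

*Step 1. Stopping test and discretization.* If $\Delta_k\le\epsilon$, return $x_k$. Otherwise choose a compact set $\Omega_k\subset\Omega$ such that $\psi_k=\max_{\omega\in\Omega_k}\phi(\cdot,\omega)$ satisfies $\psi_k\ge\psi-\Delta_k/16$ on $X$. Set $\lambda_k=u_k-\Delta_k/2$.

*Step 2. Start of a trial.* Take the next pair $(J,T)$ of the schedule. Set $c=x_k$ and $t=0$.

*Step 3. Upper bound test.* If $\psi_k(c)\le u_k-\Delta_k/8$, set $x_{k+1}=c$ and $u_{k+1}=u_k-\Delta_k/16$, and go to Step 7.

*Step 4. Trial point.* Set $y=c+(z_t-c)/J$ and find a maximizer $\omega$ of $\phi(y,\cdot)$ over $\Omega_k$. If

$$\psi_k(y)\le\psi_k(c)-\frac{\Delta_k}{8J},\tag{3.2}$$

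set $c=y$ and go to Step 3.

*Step 5. Rejected step.* Set $c_t=c$, $\omega_t=\omega$, $g_t=\nabla\phi(y,\omega)$ and

$$\ell_t(x)=\psi_k(y)+\langle g_t,x-y\rangle.$$

If no $x\in X$ satisfies $\ell_j(x)\le\lambda_k$ for all $j\le t$, set $x_{k+1}=x_k$ and $u_{k+1}=u_k$, and go to Step 7.

*Step 6. Memory update.* Set

$$a_t=\frac{g_t}{10\sqrt{g_t^{\mathsf T}H_t(z_t)^{-1}g_t}}$$

and increase $t$ by one. If $t<T$, go to Step 4. Otherwise the trial has *failed*; go to Step 2.

*Step 7. End of the outer iteration.* Set $\Delta_{k+1}=15\Delta_k/16$, increase $k$ by one, and go to Step 1. □

The choice $\Omega_k=\Omega$ is always allowed. If a modulus of continuity in $\omega$ is known, $\Omega_k$ can be a finite mesh that is refined as $\Delta_k$ decreases. None of the counts below depends on this choice.

The schedule is left open for now, subject to one requirement. Put

$$W(J,\Delta)=J+\min\Big\{\frac{G^2R^2}{\Delta^2},\ \ J\,\Gamma\Big(\frac{R^2}{J\Delta^2}\Big)+\frac{LR^2}{J\Delta}\Big\},\qquad C_0=2\cdot10^6.$$

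**Condition S.** The schedule of outer iteration $k$ contains a pair $(J,T)$ with $T\ge C_0W(J,\Delta_k)$.

## 4. Convergence Analysis

We first study a single trial, and we drop the index $k$ from $u_k$, $\Delta_k$ and $\lambda_k$. All points $c$ and $y$ lie in $X$ by convexity.

Initially $\psi_k(c)\le u$, and each accepted step lowers $\psi_k(c)$ by at least $\Delta/(8J)$. Because of Step 3, there are at most $J$ accepted steps, and the points $c_t$ take at most $J$ distinct values. A trial therefore makes at most $T$ gradient requests and $T+J+1$ value requests.

The first lemma is the observation announced in the introduction. Let

$$p_t=\ell_t(z_t)-\lambda$$

be the depth of the $t$-th cut at the center.

**Lemma 4.1.** At every rejected step,

$$p_t\ge\frac\Delta4\qquad\text{and}\qquad\frac{\|g_t-\nabla\phi(c_t,\omega_t)\|^2}{p_t^2}\le\frac{4L}{J\Delta}.$$

*Proof.* Write $c=c_t$ and $e=\psi_k(c)-\ell_t(c)$. Since $\psi_k(c)\ge\phi(c,\omega_t)$ and $\psi_k(y)=\phi(y,\omega_t)$, inequality (2.1) gives

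$$\|g_t-\nabla\phi(c,\omega_t)\|^2\le2Le.\tag{4.1}$$

In particular $e\ge0$. Now $z_t=Jy-(J-1)c$, and $\ell_t$ is affine. Both (3.2) and the test in Step 3 have failed, so

$$\ell_t(z_t)=J\psi_k(y)-(J-1)(\psi_k(c)-e)\ge\psi_k(c)-\frac\Delta8+(J-1)e\ge u-\frac\Delta4+\frac{Je}2.$$

Thus $p_t\ge\Delta/4+Je/2$. This gives the first claim, and also $p_t^2\ge J\Delta e/2$. Combining the latter with (4.1) gives the second claim. □

If Step 6 is reached, then $\ell_t$ exceeds $\lambda$ at $z_t$ but not everywhere on $X$. Hence $g_t\ne0$, and $a_t$ is well defined.

**Lemma 4.2.** The function $\Phi_t$ is strictly convex and has a unique minimizer $z_t$ over $D_t$. For $x\in D_t$, let $\rho\ge0$ be given by $\rho^2=(x-z_t)^{\mathsf T}H_t(z_t)(x-z_t)$. Then

$$\Phi_t(x)\ge\Phi_t(z_t)+\frac{\rho^2}{2(1+\rho)}.$$

*Proof.* By the Cauchy–Binet formula, $\det(H_t(x)/\mu)$ is a nonnegative linear combination of the functions $\prod_{j\in K}\sigma_j(x)^{-2}$, $K\subset\{0,\dots,t-1\}$. These functions are log-convex, and so is any such combination. The last term of $\Phi_t$ is therefore convex. It is also nonnegative.

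The set $D_t$ is nonempty, since $D_0=X$ and $z_{t-1}\in D_t$ for $t\ge1$. On this bounded set, $\Phi_t$ tends to infinity when some $\sigma_j$ tends to zero. The minimizer thus exists, and the quadratic term makes it unique.

Put $\eta_j=\sigma_j(x)/\sigma_j(z_t)-1>-1$. Then

$$\rho^2=\mu\|x-z_t\|^2+\sum_{j<t}\eta_j^2.\tag{4.2}$$

Optimality gives $\langle\nabla\Phi_t(z_t),x-z_t\rangle\ge0$. Using this and the convexity of the last term of $\Phi_t$, we obtain

$$\Phi_t(x)-\Phi_t(z_t)\ge\frac\mu2\|x-z_t\|^2+\sum_{j<t}\big(\eta_j-\log(1+\eta_j)\big).$$

For $\eta>-1$ one has $\eta-\log(1+\eta)\ge\eta^2/(2(1+|\eta|))$. Since $|\eta_j|\le\rho$, the result follows from (4.2). □

**Lemma 4.3.** Each execution of Step 6 yields $\Phi_{t+1}(z_{t+1})\ge\Phi_t(z_t)+1/30$.

*Proof.* Let $x\in D_{t+1}$, and let $\rho$ be as in Lemma 4.2. Since $a_t^{\mathsf T}H_t(z_t)^{-1}a_t=1/100$, the Cauchy–Schwarz inequality gives $\sigma_t(x)\le1+\rho/10$. Lemma 4.2 and the formula for the determinant of a rank-one update imply

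$$\Phi_{t+1}(x)-\Phi_t(z_t)\ge\frac{\rho^2}{2(1+\rho)}-\frac\rho{10}+20\log\Big(1+\frac{a_t^{\mathsf T}H_t(x)^{-1}a_t}{\sigma_t(x)^2}\Big).$$

If $\rho\ge1/2$, the right side is at least $\rho/6-\rho/10\ge1/30$.

Suppose $\rho<1/2$. By (4.2), $\sigma_j(x)\ge\sigma_j(z_t)/2$ for $j<t$, so $H_t(x)\preceq4H_t(z_t)$. Also $\sigma_t(x)\le21/20$. The fraction inside the logarithm is then at least $1/441$. The right side is therefore at least

$$\frac{\rho^2}3-\frac\rho{10}+\frac{20}{442}\ge-\frac3{400}+\frac{20}{442}>\frac1{30}.$$

□

**Proposition 4.4.** A trial with $T\ge C_0W(J,\Delta)$ does not fail.

*Proof.* Suppose it fails. Then some $x\in X$ satisfies $\ell_t(x)\le\lambda$ for all $t<T$. Consequently $\langle g_t,z_t-x\rangle\ge p_t>0$.

Write $a_t=\zeta_tg_t$ with $\zeta_t>0$. Then $\sigma_t(x)\ge1+\zeta_tp_t$. Hence $x\in D_T$, the terms $-\log\sigma_t(x)$ are nonpositive, and $\zeta_t/\sigma_t(x)\le1/p_t$. Define

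$$Z=\log\det\Big(I+\frac1\mu\sum_{t<T}\frac{g_tg_t^{\mathsf T}}{p_t^2}\Big).$$

Since $\Phi_0\ge0$, Lemma 4.3 gives

$$\frac T{30}\le\Phi_T(x)\le\frac{\mu R^2}2+20Z=\frac T{60}+20Z,$$

that is,

$$T\le1200\,Z.\tag{4.3}$$

We bound $Z$ in two ways. For positive semidefinite matrices $U,U'$ we use the standard inequalities

$$\log\det(I+U)\le\operatorname{tr}U,\qquad\log\det(I+U+U')\le\log\det(I+U)+\log\det(I+U').$$

First, $\|g_t\|\le G$ and $p_t\ge\Delta/4$ give

$$Z\le480\,G^2R^2/\Delta^2.\tag{4.4}$$

Second, write $\gamma_t=\nabla\phi(c_t,\omega_t)$ and $h_t=(g_t-\gamma_t)/p_t$. By Lemma 4.1,

$$\frac{g_tg_t^{\mathsf T}}{p_t^2}\preceq\frac{32}{\Delta^2}\gamma_t\gamma_t^{\mathsf T}+2h_th_t^{\mathsf T},\qquad\frac2\mu\sum_{t<T}\|h_t\|^2\le\frac{240LR^2}{J\Delta}.$$

Group the indices $t$ according to the value of $c_t$. There are at most $J$ groups, with sizes $T_i$ adding up to $T$. Within a group, all the $\gamma_t$ are gradients at one point of $X$, so the definition of $\Gamma$ applies. With $\beta=R^2/(J\Delta^2)$, we have $32T_i/(\mu\Delta^2)=(960JT_i/T)\beta$. Using (2.2),

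$$Z\le\sum_i\Gamma\Big(\frac{960JT_i}T\beta\Big)+\frac{240LR^2}{J\Delta}\le961\,J\,\Gamma(\beta)+\frac{240LR^2}{J\Delta}.\tag{4.5}$$

Relations (4.3)–(4.5) give $T\le1200\cdot961\,W(J,\Delta)<C_0W(J,\Delta)$, a contradiction. □

**Theorem 4.5.** Suppose Assumption 1 and Condition S hold, and $A\ge1$. Then Algorithm A returns an $\epsilon$-solution of $M$ after at most $\lceil16\log(2A)\rceil$ outer iterations. Outer iteration $k$ ends no later than its first trial with $T\ge C_0W(J,\Delta_k)$.

*Proof.* Relation (3.1) holds for $k=0$ by the subgradient inequality. Assume it holds for $k$. By Proposition 4.4, Step 7 is reached no later than the stated trial.

If it is reached from Step 3, then

$$\psi(x_{k+1})\le\psi_k(x_{k+1})+\Delta_k/16\le u_{k+1},$$

while $u_{k+1}-\Delta_{k+1}=u_k-\Delta_k$. If it is reached from Step 5, then $\psi\ge\max_j\ell_j>\lambda_k$ on $X$, and $\lambda_k\ge u_{k+1}-\Delta_{k+1}$. In both cases (3.1) holds for $k+1$.

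Finally, $\Delta_k\le2GR\,e^{-k/16}$. □

## 5. Two Schedules and the Resulting Complexity

Let $E(\Delta)$ be the minimum of $W(J,\Delta)$ over the integers $J\ge2$.

**Schedule S1 (known constants).** Use a single pair, with $J$ attaining $E(\Delta_k)$ and $T=\lceil C_0E(\Delta_k)\rceil$. Here $\Gamma$ may be replaced by any known upper bound, such as one from Proposition 2.1.

**Schedule S2 (unknown constants).** For $T=2,4,8,\dots$ in turn, try $J=2,4,\dots,T$.

With S2, the algorithm uses none of $L$, $G$, $m$, $s$, $N$ or $\Gamma$.

**Proposition 5.1.** Both schedules satisfy Condition S. Outer iteration $k$ makes $O(E(\Delta_k))$ requests with S1, and $O(E(\Delta_k)\log E(\Delta_k))$ requests with S2. The implied constants are absolute.

*Proof.* For S1 this is immediate. For S2, round a minimizing $J$ up to a power of two. Since $\Gamma$ is nondecreasing, this at most doubles $W$. The schedule thus reaches a suitable pair with $T\le4C_0E(\Delta_k)$. The trials with a given $T$ make $O(T\log T)$ requests together, and summing over the powers of two gives the bound. □

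Since $E(\Delta_k)\le2+A^2$ whenever $\Delta_k>\epsilon$, every upper bound below for S1 also holds for S2 with an extra factor $O(\log A)$.

**Theorem 5.2.** Consider the class of problems $M$ satisfying Assumptions 1 and 2. There are positive constants $c_1,C_1,A_0$, depending only on $m$ and $s$, such that, if $A\ge A_0$ and $B\le A^4$, then

$$c_1\,\Xi\le\mathcal T(\epsilon)\le C_1\,\Xi,\qquad\text{where}\quad\Xi=A^{\frac{2m}{m+2s}}+A^{\frac{2m}{m+4s}}B^{\frac{2s}{m+4s}}.$$

Algorithm A with Schedule S1 finds an $\epsilon$-solution with at most $C_1\Xi$ requests of both kinds together.

For fixed $L,G,R$, the conditions on $A$ and $B$ hold for all small $\epsilon$. The first term of $\Xi$ then dominates for $s<m/2$, and the second for $s>m/2$.

*Proof.* The two terms of $\Xi$ are $A^{2\theta}$ and $A^{2\theta/(2-\theta)}B^{(1-\theta)/(2-\theta)}$.

*Upper bound.* Put $A_k=GR/\Delta_k\ge1/2$ and $B_k=LR^2/\Delta_k$. By Proposition 2.1(ii),

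$$W(J,\Delta_k)\le J+CJ^{1-\theta}A_k^{2\theta}+B_k/J.$$

Choose $J=2+\lfloor J^*\rfloor$, where $J^*=\min\{B_k^{1/2},(B_kA_k^{-2\theta})^{1/(2-\theta)}\}$. This gives

$$E(\Delta_k)=O\big(A_k^{2\theta}+A_k^{2\theta/(2-\theta)}B_k^{(1-\theta)/(2-\theta)}+B_k^{1/2}\big).$$

Each term is proportional to a positive power of $1/\Delta_k$, and $\Delta_k$ decreases geometrically. The sum over all $k$ with $\Delta_k>\epsilon$ is therefore $O(\Xi+B^{1/2})$. The condition $B\le A^4$ says exactly that $B^{1/2}$ is at most the second term of $\Xi$.

*Lower bound.* Fix a $C^\infty$ function $b:\mathbb R^m\to[0,1]$ that attains the value 1 and has compact support in $(0,1)^m$. In Problem 1 take $k=K^m$, and let the $b_i$ be the functions $b(K\omega-\iota)$, $\iota\in\{0,\dots,K-1\}^m$.

For regular $V$, the $\omega$-derivatives of $\nabla\phi$ of order $j\le r+1$ have norm $O(\alpha K^j)$. Increments of the derivatives of order $r$ are therefore

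$$O\big(\alpha K^r\min\{1,K\|\omega-\omega'\|\}\big)=O\big(\alpha K^s\|\omega-\omega'\|^{s-r}\big).$$

Assumptions 1 and 2 thus hold if $\alpha K^s/G=6\sqrt{pk^{1/\theta}}/A$ is below a constant depending on $m$ and $s$. By Proposition 2.2, there is a constant $c_2\in(0,1/135]$, depending only on $m$ and $s$, such that $\mathcal T(\epsilon)\ge kp$ whenever $k$ is an $m$-th power and

$$pk^{1/\theta}\le c_2A^2,\qquad kp(p-1)\le B/135.\tag{5.1}$$

Take $A_0=c_2^{-1/2}$. First let $p=1$, and let $k$ be the largest $m$-th power not exceeding $(c_2A^2)^\theta$. This gives

$$\mathcal T(\epsilon)\ge2^{-m}c_2^\theta A^{2\theta}.\tag{5.2}$$

Next put

$$k_*=(A^4/B)^{\theta/(2-\theta)}\ge1,\qquad p_*=(B/k_*)^{1/2}.$$

Then $p_*k_*^{1/\theta}=A^2$ and $k_*p_*^2=B$, and $k_*p_*$ is the second term of $\Xi$.

If $c_2p_*\ge1$, take $p=\lfloor c_2p_*\rfloor$ and the largest $m$-th power $k\le k_*$. Then (5.1) holds, so $\mathcal T(\epsilon)\ge2^{-m-1}c_2k_*p_*$. If $c_2p_*<1$, then $k_*p_*=A^{2\theta}p_*^{1-\theta}\le A^{2\theta}/c_2$, and (5.2) already suffices. □

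**Theorem 5.3.** Suppose Assumption 1 holds and $A\ge12$.

(i) If $\Omega$ has $N$ points, Algorithm A with Schedule S1 finds an $\epsilon$-solution with

$$O\Big(\min\big\{A^2,\ N\log^2A+\sqrt{NB\log A}\big\}\Big)$$

requests. For this class, $\mathcal T(\epsilon)\ge c_3\min\{A^2,\ N+\sqrt{NB}\}$. Both $c_3>0$ and the implied constant are absolute.

(ii) Under the hypothesis of Proposition 2.1(iii), the same algorithm needs $O(\log^3A+\sqrt B\log A)$ requests. The implied constant depends only on the complex neighborhood.

*Proof.* Summing $E(\Delta_k)\le2+A_k^2$ gives the bound $O(A^2)$.

Now suppose $\Gamma(R^2/\epsilon^2)\le D$ for some $D\ge1$. For $\Delta_k>\epsilon$, the choice $J=2+\lfloor\sqrt{B_k/D}\rfloor$ gives $E(\Delta_k)=O(D+\sqrt{DB_k})$. By Theorem 4.5, the total number of requests is

$$O\big(D\log A+\sqrt{DB}\big).$$

Proposition 2.1 allows $D=O(N\log A)$ in case (i) and $D=O(\log^2A)$ in case (ii). This proves the upper bounds.

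For the lower bound, take

$$k=\min\Big\{N,\Big\lfloor\frac{A^2}{144}\Big\rfloor\Big\},\qquad p=\min\Big\{\Big\lfloor\frac{A^2}{144k}\Big\rfloor,\ 1+\Big\lfloor\sqrt{\frac B{270k}}\Big\rfloor\Big\},$$

and let the $b_i$ in Problem 1 be the indicator functions of $k$ distinct points of $\Omega$. Since $kp\le A^2/144$, we have $2\alpha\le G$, so Assumption 1 holds. Also $kp(p-1)\le2k(p-1)^2\le B/135$. Proposition 2.2 gives $\mathcal T(\epsilon)\ge kp$.

If $k<N$, or if $p$ equals the first entry of its minimum, then $kp\ge A^2/288$. Otherwise $kp\ge\max\{N,\sqrt{NB/270}\}$. □

We close by returning to the constrained problem. A request now also returns the value or the gradient of $f$.

**Corollary 5.4.** Suppose Assumptions 1 and 2 hold. Let $f$ be convex on $\mathbb R^n$, with an $L$-Lipschitz gradient bounded by $G$ on $X$. Suppose a point $\bar x\in X$ and a number $\varrho>0$ with $\psi(\bar x)\le-\varrho$ are known. Then a feasible point of $P$, with objective value within $\epsilon$ of the optimal value $f^*$, can be found deterministically with

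$$O\big(\epsilon^{-\max\{2m/(m+2s),\ (2m+2s)/(m+4s)\}}\big)$$

requests as $\epsilon\to0$. The constant does not depend on $n$. In the model of Section 2, no smaller exponent is valid for all such problems.

*Proof.* Let $\Lambda=2GR/\varrho$ and $\Psi=f+\Lambda\max\{0,\psi\}$. This function is the maximum of $f$ and of the functions $f+\Lambda\phi(\cdot,\omega)$. That family satisfies Assumption 1 with constants $(1+\Lambda)L$ and $(1+\Lambda)G$.

By the determinant inequalities used in Proposition 4.4, the analogue of $\Gamma$ for this family is at most

$$\log(1+2\beta G^2)+\Gamma(2\Lambda^2\beta)=O(\beta^\theta).$$

This is all that the upper bound in Theorem 5.2 uses. Within the stated number of requests we thus obtain $x\in X$ with $\Psi(x)\le\min_X\Psi+\epsilon\le f^*+\epsilon$.

Let $v=\max\{0,\psi(x)\}$ and $\tau=v/(v+\varrho)$. By convexity, $x'=(1-\tau)x+\tau\bar x$ is feasible. Moreover,

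$$f(x')\le f(x)+2GR\tau\le\Psi(x)\le f^*+\epsilon.$$

For the last assertion, take the hard instances of Theorem 5.2 with $L=G=R=1$. Write each as the problem of minimizing $\xi$ over $(x,\xi)\in X\times[-1,1]$ subject to $\phi(x,\omega)-\psi(0)-\xi\le0$ for all $\omega$. The hypotheses hold with $L=1$, $G=R=\sqrt2$, $\bar x=(0,1)$ and $\varrho=1$. A feasible $\epsilon$-optimal pair $(x,\xi)$ yields an $\epsilon$-solution $x$ of $M$, so the lower bound carries over. □

## 6. Discussion

For smooth convex problems, the information that Panier and Tits [1] proposed to remember, namely gradients at maximizers of rejected trial points, is enough for the optimal rate. Under Assumption 2, randomization, gradients at other parameter values and additional function values together improve the dimension-free worst case by at most a constant factor.

With Schedule S2 and $\Omega_k=\Omega$, Algorithm A is a general-purpose method for nondifferentiable convex optimization. The bounds persist if the oracle returns an arbitrary convex combination of active gradients. Indeed, adjoining to the family all convex combinations of $n+1$ of its members leaves $\psi$, $L$ and $G$ unchanged. It also leaves $\Gamma$ unchanged, because $g\mapsto gg^{\mathsf T}$ is convex in the semidefinite order. The algorithm thus profits from regularity in $\omega$ without ever using the value of $\omega$.

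Several limitations should be kept in mind.

- The global convergence theorem of [1] covers nonconvex problems, whereas Lemma 4.1 relies on convexity of each $\phi(\cdot,\omega)$.
- A maximization over $\Omega_k$ is counted as one request. For $N$ constraints it involves $N$ scalar values, so Theorem 5.3 does not conflict with lower bounds that charge for each value [8].
- The convex subproblems in Steps 4 and 5 are assumed to be solved exactly, and their cost is not counted. All gradients of the current trial are stored, and the constant $C_0$ is far too large to guide an implementation.
- The lower bounds require large $n$. In fixed dimension, cutting-plane methods such as [17] converge linearly.

It remains open whether the logarithmic factors in Theorem 5.3(i), or the one incurred by Schedule S2, can be removed.

## References

[1] E. R. Panier and A. L. Tits, "Globally Convergent Algorithms for Semi-Infinite Optimization Problems Arising in Engineering Design," Report SRC TR 87-28, University of Maryland, 1987.

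[2] E. Polak and D. Q. Mayne, "An Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 21, pp. 184–193, 1976.

[3] C. Gonzaga, E. Polak and R. Trahan, "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 25, pp. 49–54, 1980.

[4] J. L. Zhou and A. L. Tits, "An SQP Algorithm for Finely Discretized Continuous Minimax Problems and Other Minimax Problems with Many Objective Functions," *SIAM J. Optim.*, 6, pp. 461–487, 1996.

[5] J. O. Royset and E. Y. Pee, "Rate of Convergence Analysis of Discretization and Smoothing Algorithms for Semiinfinite Minimax Problems," *J. Optim. Theory Appl.*, 155, pp. 855–882, 2012.

[6] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

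[8] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss," *Proc. COLT*, 2021; arXiv:2105.01778.

[9] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "A Whole New Ball Game: A Primal Accelerated Method for Matrix Games and Minimizing the Maximum of Smooth Functions," *Proc. SODA*, 2024.

[10] X. Y. Han and A. S. Lewis, "Survey Descent: A Multipoint Generalization of Gradient Descent for Nonsmooth Optimization," *SIAM J. Optim.*, 33, pp. 36–62, 2023.

[11] Z. Zhang and S. Sra, "Linearly Convergent Algorithms for Nonsmooth Problems with Unknown Smooth Pieces," preprint, 2025.

[12] Z. Lin and Z. Zhang, "Optimal Methods for Unknown Piecewise Smooth Problems I: Convex Optimization," preprint, 2026.

[13] Y. Yao, Q. Lin and T. Yang, "Deterministic and Stochastic Accelerated Gradient Method for Convex Semi-Infinite Optimization," arXiv:2310.10993, 2023.

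[14] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New Variants of Bundle Methods," *Math. Programming*, 69, pp. 111–147, 1995.

[15] G. Lan, "Bundle-Level Type Methods Uniformly Optimal for Smooth and Nonsmooth Convex Optimization," *Math. Programming*, 149, pp. 1–45, 2015.

[16] Z. Allen-Zhu, "Katyusha: The First Direct Acceleration of Stochastic Gradient Methods," *Proc. STOC*, 2017.

[17] P. M. Vaidya, "A New Algorithm for Minimizing Convex Functions over Convex Sets," *Math. Programming*, 73, pp. 291–341, 1996.

[18] Y. T. Lee, A. Sidford and S. C.-W. Wong, "A Faster Cutting Plane Method and Its Implications for Combinatorial and Convex Optimization," *Proc. FOCS*, 2015.

[19] R. Jézéquel, D. M. Ostrovskii and P. Gaillard, "Efficient and Near-Optimal Online Portfolio Selection," arXiv:2209.13932, 2022.

[20] N. Cesa-Bianchi, A. Conconi and C. Gentile, "A Second-Order Perceptron Algorithm," *SIAM J. Comput.*, 34, pp. 640–668, 2005.

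[21] N. Srinivas, A. Krause, S. Kakade and M. Seeger, "Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design," *Proc. ICML*, 2010.

[22] E. Gladin, "Dimension-Adaptive Accuracy Certificates for Convex Optimization," arXiv:2610.11448, 2026.

[23] C. Guzmán and A. Nemirovski, "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization," *J. Complexity*, 31, pp. 1–14, 2015.

[24] B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," *Proc. NIPS*, 2016.
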